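# THE CRITICAL GROWTH OF NONDECREASING PENALTY PARAMETERS FOR CONVEX ADMM IN HILBERT SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how fast a nondecreasing penalty parameter $\beta_n$ may grow in the alternating direction method of multipliers. The data are two proper, convex, lower semicontinuous functions $f,g$ on a Hilbert space such that $\partial f+\partial g$ has a zero; no constraint qualification is assumed. We prove weak convergence to a solution for every concave sequence $(\beta_n)$, in particular for $\beta_n=n$. In infinite dimensions this growth is critical: whenever $\sup\beta_n/n=\infty$, the method fails for some $f,g$. Thus the condition $\sum 1/\beta_n=\infty$, which is exact in finite dimensions, is not sufficient in general. If nothing but monotonicity and a growth bound is imposed, the sharp bound in infinite dimensions is $\beta_n=O(\sqrt n)$. Finally, a suitable anchor term gives strong convergence for every unbounded nondecreasing sequence with $\sum1/\beta_n=\infty$.

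2020 *Mathematics Subject Classification.* 47J25, 47H05, 90C25.

*Key words and phrases.* proximal point algorithm, Douglas–Rachford splitting, ADMM, unbounded parameter, weak convergence.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. For a maximal monotone operator $A$ in $H$ and $r>0$, we write $J_r^A=(I+rA)^{-1}$ for its resolvent. If $A$ has a zero, the proximal point algorithm $x_{n+1}=J^A_{\beta_n}x_n$ converges weakly to a zero provided that $\liminf\beta_n>0$ (Rockafellar [16]). When $A$ is a subdifferential, $\sum\beta_n=\infty$ suffices (Brézis and Lions [3]).

Since the convergence need not be strong [7], anchored versions were introduced by Xu [20] and others. Yao and Noor [21] studied the scheme
$$x_{n+1}=\alpha_nu+\lambda_nx_n+\gamma_nJ^A_{\beta_n}x_n+e_n,\qquad \alpha_n+\lambda_n+\gamma_n=1, \tag{1}$$
under hypotheses that include
$$(C1)\quad \beta_{n+1}-\beta_n\to0 .$$
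Boikanyo and Moroşanu [2] asked whether choices such as $\beta_n=n$, which (C1) excludes, can be allowed. They obtained strong convergence with (C1) replaced by
$$(C2)\quad \beta_{n+1}/\beta_n\to1,$$
for errors satisfying either
$$(E1)\quad \sum\|e_n\|<\infty\qquad\text{or}\qquad (E2)\quad \|e_n\|/\alpha_n\to0 .$$
Wang and Cui [19] then removed (C2). With a single resolvent, therefore, $\beta_n$ may grow at any rate.

The same question arises when the operator is a sum and only the resolvents of its terms are available. Let $f,g:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, put $A=\partial f$ and $B=\partial g$, and assume that
$$F:=(A+B)^{-1}(0)\neq\emptyset . \tag{2}$$
The alternating direction method of multipliers (ADMM) [5, 6] starts from $x_1,b_1\in H$ and computes
$$y_n=J^A_{1/\beta_n}\Big(x_n-\frac{b_n}{\beta_n}\Big),\qquad x_{n+1}=J^B_{1/\beta_n}\Big(y_n+\frac{b_n}{\beta_n}\Big),\qquad b_{n+1}=b_n+\beta_n(y_n-x_{n+1}). \tag{3}$$
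This is the Douglas–Rachford algorithm [13] with step $1/\beta_n$. If $g$ is the indicator function of $\{0\}$, then $(-b_n)$ follows the proximal point algorithm for $A^{-1}$ with parameters $\beta_n$. If $g=0$, then $(x_n)$ follows the one for $A$ with parameters $1/\beta_n$.

For constant $\beta_n$, the sequence $(x_n)$ converges weakly to a point of $F$ [18], while strong convergence of the Douglas–Rachford iteration can fail even for normal cones [4]. The results for variable parameters in [1, 8, 14] use summability conditions which force $\beta_n$ to have a finite positive limit. Unbounded penalties are nevertheless common in low-rank matrix recovery. For nondecreasing $(\beta_n)$, Lin, Chen and Ma [11] proved convergence for robust principal component analysis under the condition
$$\sum_{n=1}^\infty 1/\beta_n=\infty . \tag{4}$$
Lin, Liu and Li [12] obtained the same condition for a linearized method when all subgradients are bounded. Both results are finite dimensional. Together with [3], they suggest the following question: is (4) sufficient for (3) in every Hilbert space, and if not, can one at least take $\beta_n=n$?

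We answer both parts. Call a positive nondecreasing sequence $(\beta_n)$ *admissible in $H$* if, for all $f,g$ satisfying (2) and all $x_1,b_1$, the sequence $(x_n)$ given by (3) converges weakly to a point of $F$. Our main results are Theorems 7 and 8. The first implies that every concave nondecreasing sequence is admissible. The second says that, when $\dim H=\infty$, every admissible sequence is $O(n)$. So the example $\beta_n=n$ of [2] lies exactly on the border.

Some regularity is needed in the positive result: in infinite dimensions, a growth bound alone guarantees admissibility only up to the order $\sqrt n$ (Proposition 6 and Theorem 11). As complements, we show that (4) does suffice in finite dimensions, under a qualification condition, or after an anchor is added (Proposition 12 and Theorem 13).

## 2. Preliminaries

From now on $f,g$ are as above and $(\beta_n)$ is positive and nondecreasing. Put
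$$r_n=1/\beta_n,\qquad \kappa_n=1-\beta_n/\beta_{n+1}\in[0,1).$$

Choose $p\in F$ and $b^*\in Bp$ with $-b^*\in Ap$. Replacing $f$, $g$, $b_n$ by $f+\langle b^*,\cdot\rangle$, $g-\langle b^*,\cdot\rangle$, $b_n-b^*$ preserves (3) and $F$. After adding constants, we may thus assume that $f,g\ge0$ and $f(p)=g(p)=0$. Every point of $F$ minimizes $f+g$, and every common minimizer of $f$ and $g$ lies in $F$. Hence
$$F=\{x: f(x)=g(x)=0\},$$
which is a closed convex set.

For $r>0$ define $S_r:H\times H\to H\times H$ by $S_r(x,w)=(x',w')$, where
$$y=J_r^A(x-w),\qquad x'=J^B_r(y+w),\qquad w'=w+y-x'.$$
Equivalently,
$$w'\in rBx'\qquad\text{and}\qquad x-x'-w'\in rA(x'+w'-w). \tag{5}$$

**Lemma 1.** *Let $z=(x,w)$, let $y,x',w'$ be as above, and put $G=f(y)+g(x')$. For $\eta\in\operatorname{dom}f$ and $\zeta\in\operatorname{dom}g$,*
$$\|x'-\eta\|^2+\|w'\|^2+\|y-x\|^2+2rG\le\|x-\eta\|^2+\|w\|^2+2r\big(f(\eta)+g(\zeta)\big)+2\langle w',\eta-\zeta\rangle . \tag{6}$$
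*If $\bar G$ is associated in the same way with $\bar z$ and $\bar r>0$, then*
$$\|S_rz-S_{\bar r}\bar z\|^2\le\|z-\bar z\|^2+2(\bar r-r)(G-\bar G). \tag{7}$$
*In particular, $S_r$ is nonexpansive.*

*Proof.* Put $d=x'-x$ and $q=w'-w$, so that $y=x'+q$. Adding the two subgradient inequalities given by (5), we get
$$r\big(G-f(\eta)-g(\zeta)\big)\le-\langle d,y-\eta\rangle-\langle w',q-(\eta-\zeta)\rangle . \tag{8}$$
The linear relations between the variables imply
$$2\langle d,y-\eta\rangle+2\langle w',q\rangle=\|x'-\eta\|^2-\|x-\eta\|^2+\|w'\|^2-\|w\|^2+\|d+q\|^2 . \tag{9}$$
As $d+q=y-x$, this proves (6).

Now take $(\eta,\zeta)=(\bar y,\bar x')$ in (8), and add the inequality obtained by exchanging the two steps. The result is
$$\langle d-\bar d,y-\bar y\rangle+\langle w'-\bar w',q-\bar q\rangle\le(\bar r-r)(G-\bar G).$$
Applying (9), with $\eta=0$, to the differences of the variables gives (7). ∎

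For the iterates of (3) we write
$$w_n=r_nb_n,\quad \hat w_n=r_nb_{n+1},\quad z_n=(x_n,w_n),\quad d_n=x_{n+1}-x_n,\quad q_n=y_n-x_{n+1},$$
$$G_n=f(y_n)+g(x_{n+1}),\qquad E_n(\eta)=\|x_n-\eta\|^2+\|w_n\|^2 .$$
Then $S_{r_n}z_n=(x_{n+1},\hat w_n)$, $\ \hat w_n=w_n+q_n$ and $w_{n+1}=(1-\kappa_n)\hat w_n$. The energy $E_n$ is of the type used in [11, 12], and part (c) below is Opial's argument [15].

**Lemma 2.** (a) *For $p\in F$, the sequence $(E_n(p))$ is nonincreasing. The sequences $(z_n)$, $(y_n)$, $(\hat w_n)$ are bounded, and $\sum\delta_n<\infty$, where*
$$\delta_n=\|d_n\|^2+\|q_n\|^2+r_nG_n+\kappa_n\|\hat w_n\|^2 .$$

(b) *If $n_k\to\infty$, $G_{n_k}\to0$ and $x_{n_k+1}\rightharpoonup x$, then $x\in F$.*

(c) *If all weak cluster points of $(x_n)$ lie in $F$, then $(x_n)$ converges weakly.*

*Proof.* For $n\ge2$ we have $b_n\in Bx_n$, so $\langle d_n,q_n\rangle\ge0$ by monotonicity. Also $\|\hat w_n\|^2-\|w_{n+1}\|^2\ge\kappa_n\|\hat w_n\|^2$. Thus (6) with $\eta=\zeta=p$ gives the monotonicity and boundedness in (a), as well as $E_{n+1}(p)+\delta_n\le E_n(p)$ for $n\geq 2$.

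In (b), we also have $y_{n_k}\rightharpoonup x$ because $q_n\to0$. Weak lower semicontinuity gives $f(x)=g(x)=0$.

For (c), let $p,p'$ be weak cluster points. Since $E_n(p)-E_n(p')$ converges, so does $\langle x_n,p-p'\rangle$. Hence $\langle p,p-p'\rangle=\langle p',p-p'\rangle$, that is, $p=p'$. ∎

We next prepare the counterexamples. The plan is to prescribe a path $(X_n)$ and to build a function $f$ for which (3) stays close to it.

Let $H=V\oplus W$ and $W=\bigoplus_{j\ge1}W_j$ be orthogonal sums, with each $W_j$ finite dimensional, and let $(X_n)_{n\ge1}\subset V$. The $j$th *block* consists of:

- a linear map $K_j:V\to W_j$ with $\|K_j\|\le1$;
- the support function $\sigma_j\ge0$ of a closed convex subset of $W_j$ which contains $0$ and lies in the ball of radius $c_j$ about $0$;
- a time interval $s_j\le n<s_j'$ and, for these $n$, vectors $q^j_n\in W_j$ and $\mu^j_{n+1}\in\partial\sigma_j(K_jX_{n+1}-q^j_n)$.

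We set $\mu^j_{s_j}=0$. We require that $s_j<s'_j\le s_{j+1}$, and that $X_{n+1}=X_n$ when $n$ belongs to none of the intervals.

Block $j$ is *violated* at a step $n\ge s_j'$ if $\sigma_j(K_jX_{n+1})>0$. Its *early cost* is $\sum_{n<s_j}\|K_jX_{n+1}\|$. Its *late cost* is $3c_j\sum r_n$, summed over the steps at which it is violated. Its *running cost* is
$$\sum_{s_j\le n<s_j'}\Big(\|X_{n+1}-X_n+r_nK_j^*\mu^j_{n+1}\|+\|r_n(\mu^j_{n+1}-\mu^j_n)-q^j_n\|\Big)+r_{s_j'}\|\mu^j_{s_j'}\| .$$

**Lemma 3.** *Suppose that the sum $\Gamma$ of all costs of all blocks is finite. Let $g$ be the indicator function of $V$, and let*
$$f(x+w)=\sum_j\sigma_j(K_jx-w^j),\qquad x\in V,\quad w=(w^j)\in W .$$
*Then $f$ is proper, convex and lower semicontinuous, $0\in F$, and the iterates of (3) with $x_1=X_1$, $b_1=0$ satisfy $\|x_n-X_n\|\le\Gamma$ for all $n$.*

*Proof.* The summands of $f$ are nonnegative, convex and continuous, and they vanish at $0$. This gives the first two assertions.

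Extend the data of block $j$ to all times as follows. For $n<s_j$, take $q_n^j=K_jX_{n+1}$ and $\mu^j_n=\mu^j_{n+1}=0$. For $n\ge s'_j$, take $q^j_n=0$ and any $\mu^j_{n+1}\in\partial\sigma_j(K_jX_{n+1})$, choosing $\mu^j_{n+1}=0$ if the block is not violated. Then $\mu^j_{n+1}\in\partial\sigma_j(K_jX_{n+1}-q_n^j)$ and $\|\mu^j_{n+1}\|\le c_j$ for all $n$ and $j$.

Put $Q_n=\sum_jq^j_n$, $\ \mu_n=\sum_j\mu_n^j$ and $u_n=\sum_jK_j^*\mu^j_{n+1}$. The first sum converges because $\Gamma<\infty$, and the other two are finite. All but finitely many summands of $f$ vanish at $X_{n+1}+Q_n$. Adding the subgradient inequalities of all the summands, we get
$$u_n-\mu_{n+1}\in\partial f(X_{n+1}+Q_n).$$
Since $\partial g(X_{n+1})=W$, (5) yields
$$S_{r_n}(X_{n+1}+r_nu_n,\ r_n\mu_{n+1}-Q_n)=(X_{n+1},r_n\mu_{n+1}).$$
Let $\epsilon_n=\|(x_n-X_n,\ r_n(b_n-\mu_n))\|$, so that $\epsilon_1=0$. As $r_{n+1}\le r_n$ and $S_{r_n}$ is nonexpansive,
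$$\epsilon_{n+1}\le\epsilon_n+\|X_{n+1}-X_n+r_nu_n\|+\|r_n(\mu_{n+1}-\mu_n)-Q_n\| .$$

Split the last two terms among the blocks by the triangle inequality. A step $n<s_j$ contributes $\|K_jX_{n+1}\|$ to block $j$. A step in its own interval contributes the corresponding summand of the running cost. A step $n\ge s_j'$ contributes at most $r_n(2\|\mu^j_{n+1}\|+\|\mu^j_n\|)$, and these last contributions add up to at most $r_{s_j'}\|\mu^j_{s'_j}\|$ plus the late cost. Hence $\epsilon_n\le\Gamma$. ∎

The next lemma turns a vector by many small projections with little loss of norm, a device familiar from Hundal's example [10]. Its purpose here is the bound (iv) on the duration of the turn.

**Lemma 4.** *Assume (4). Let $v',v_0,v\in V$ be orthonormal with span $Y$. Let $\rho,\tau\in(0,1]$ and $a\ge1$, let $M\ge2$ be an integer, and put $\varphi=\pi/(2M)$. Suppose that $X_1,\dots,X_s$ lie in the unit ball, $X_s=\rho v'$, and*
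$$\sum_{n<s}|\langle\ell,X_{n+1}\rangle|\le a\qquad\text{for every unit vector }\ell\in Y. \tag{10}$$
*Then the path can be continued in the unit ball of $Y$, up to some time $s'$, by $2M$ consecutive blocks such that:*

(i) *the path passes through $\rho(\cos\varphi)^Mv_0$ and ends at $X_{s'}=\rho(\cos\varphi)^{2M}v$;*

(ii) *for each new block, $\sigma_j(K_jx)$ is a positive multiple of $\langle\ell_j,x\rangle_+$, where $\ell_j\in Y$ and $\langle \ell_j,v\rangle\le0$, and the block is not violated at any step $n<s'$;*

(iii) *the early and running costs of the new blocks add up to at most $6M\tau$;*

(iv) $\sum_{s\le n<s'}r_n\le(2+\tau^{-2})^{2M}a/\beta_s$.

*Proof.* Number the new blocks $1,\dots,2M$. Put $p_0=v'$ and, for $1\le j\le M$,
$$\begin{aligned}p_j&=\cos(j\varphi)v'+\sin(j\varphi)v_0,&\ell_j&=\sin(j\varphi)v'-\cos(j\varphi)v_0,\\ p_{M+j}&=\cos(j\varphi)v_0+\sin(j\varphi)v,&\ell_{M+j}&=\sin(j\varphi)v_0-\cos(j\varphi)v .\end{aligned}$$
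Let $P_j=\rho(\cos\varphi)^jp_j$. From $p_{j-1}=\cos\varphi\,p_j+\sin\varphi\,\ell_j$ we get $P_{j-1}-P_j=h_j\ell_j$ with $0<h_j\le1$. The formulas also give
$$\langle\ell_j,P_j\rangle=0,\qquad\langle\ell_j,P_i\rangle\le0\quad(j\le i\le 2M). \tag{11}$$

Start with $s_1=s$. Given $s_j$, put $a_j=a+s_j-s$ and $\nu_j=a_jr_{s_j}$. By (4), there is a least $s_j'>s_j$ such that
$$T_j:=\sum_{s_j\le n<s_j'}r_n\ge\tau^{-2}\nu_j .$$
Put $s_{j+1}=s_j'$, $\ \theta_j=\tau/a_j$ and $c_j=h_j/(\theta_jT_j)$. Take $W_j=\mathbb R$, $\ K_jx=\theta_j\langle\ell_j,x\rangle$ and $\sigma_j(t)=c_jt_+$. For $s_j\le n<s_j'$, let
$$X_{n+1}=X_n-r_nc_j\theta_j\ell_j,\qquad q^j_n=0,\qquad\mu^j_{n+1}=c_j .$$
During this interval the path runs along the segment from $P_{j-1}$ to $P_j$. On that segment $K_jx\ge0$, so $c_j$ is a subgradient as required. Assertions (i) and (ii) now follow from (11).

The early cost of block $j$ is at most $\theta_ja_j=\tau$. Its running cost is
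$$(r_{s_j}+r_{s_j'})c_j\le\frac{2h_j\nu_j}{\tau T_j}\le2\tau .$$
This proves (iii).

Finally, put $R=2+\tau^{-2}$. Minimality of $s_j'$ gives $T_j\le\tau^{-2}\nu_j+r_{s_j}\le(R-1)\nu_j$. Since $(r_n)$ is nonincreasing,
$$\nu_{j+1}=(a_j+s_j'-s_j)r_{s_j'}\le\nu_j+T_j\le R\nu_j .$$
Therefore $\sum_jT_j\le R^{2M}\nu_1$, which is (iv). ∎

The last lemma is standard.

**Lemma 5** (Xu [20]). *Let $t_n\ge0$ satisfy $t_{n+1}\le(1-\alpha_n)t_n+\alpha_n\chi_n+\epsilon_n$, where $\alpha_n\in[0,1]$, $\sum\alpha_n=\infty$, $\limsup\chi_n\le0$, $\epsilon_n\ge0$ and $\sum\epsilon_n<\infty$. Then $t_n\to0$.*

## 3. Main results

We begin with the range that can be reached by monotonicity of the residuals, a property established for constant penalty by He and Yuan [9].

**Proposition 6.** *Every positive nondecreasing sequence with $\beta_n=O(\sqrt n)$ is admissible in every Hilbert space.*

*Proof.* Multiply the inclusions (5) of step $n$ by $1-\kappa_n=r_{n+1}/r_n$. They then show that $S_{r_{n+1}}$ maps $z_{n+1}-((1-\kappa_n)d_n,q_n)$ to $z_{n+1}$. It also maps $z_{n+1}$ to $z_{n+1}+(d_{n+1},q_{n+1})$. By nonexpansivity, $\|(d_n,q_n)\|$ is nonincreasing. Being square summable, it is $o(n^{-1/2})$.

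Inequality (8) with $\eta=\zeta\in F$ now gives $G_n=o(\beta_n/\sqrt n)$, so $G_n\to0$. Apply Lemma 2(b) and (c). ∎

For faster growth this estimate no longer shows that $G_n\to0$. We show instead that every late iterate is close in norm to one at which $G_n$ is small. Step 2 below uses earlier iterates as comparison points, an idea known from the last-iterate analysis of subgradient methods [17].

**Theorem 7.** *Let $(\beta_n)$ be positive and nondecreasing. Assume that there are $C>0$ and $n_0$ such that*
$$(P1)\quad \beta_{n+1}-\beta_n\le C\ \text{ for all } n,\qquad\qquad(P2)\quad \kappa_m\le C\kappa_n\ \text{ for all } m\ge n\ge n_0 .$$
*Then $(\beta_n)$ is admissible in every Hilbert space. In particular, this holds for every positive nondecreasing concave sequence.*

*Proof.* For a concave sequence, both $\beta_{n+1}-\beta_n$ and $\kappa_n=(\beta_{n+1}-\beta_n)/\beta_{n+1}$ are nonincreasing, so (P1) and (P2) hold. By Proposition 6, we may assume that $\beta_n\to\infty$. All limits below are taken as $m\to\infty$.

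For large $m$, let $L=\lfloor\beta_m/(8C)\rfloor$, and let $N<m$ be the largest index with $\beta_N\le\beta_m/2$. By (P1),
$$\beta_m/2-C<\beta_N\le\beta_1+CN .$$
Hence $N-L\to\infty$, and $\beta_{N-L}\ge\beta_N-CL\ge\beta_m/4$ for large $m$. It follows that
$$\sum_{n=N}^{m-1}\kappa_n\ge\frac{\beta_m-\beta_N}{\beta_m}\ge\frac12,\qquad\sum_{n=N-L}^{m-1}\kappa_n\le\frac{\beta_m-\beta_{N-L}}{\beta_{N-L}}\le3 . \tag{12}$$
Put $\varepsilon=\sum_{n\ge N-L}\delta_n$. Then $\varepsilon\to0$, and the Cauchy–Schwarz inequality gives
$$\sum_{n=N-L}^{m-1}\kappa_n\|\hat w_n\|\le\sqrt{3\varepsilon}. \tag{13}$$

*Step 1. The scaled multipliers are small on some window of length $L$.* By (P2),
$$\sum_{n=N}^{m-1}\frac{\kappa_n}L\sum_{j=n-L}^{n-1}\|\hat w_j\|^2\le C\sum_{j\ge N-L}\kappa_j\|\hat w_j\|^2\le C\varepsilon .$$
In view of (12), we can fix $n=n(m)\in[N,m-1]$ such that
$$\frac1L\sum_{j=n-L}^{n-1}\|\hat w_j\|^2\le2C\varepsilon . \tag{14}$$

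*Step 2. On this window the iterates are nearly constant in mean square.* Let $n-L\le j<k<n$. Apply (6) at step $k$ with $(\eta,\zeta)=(y_j,x_{j+1})$. Since $r_k\le r_j$ and $\|w_{k+1}\|\le\|\hat w_k\|$, we obtain
$$E_{k+1}(y_j)\le E_k(y_j)+2r_jG_j+2\langle\hat w_k,q_j\rangle .$$
Summing over $k$ gives, for $n-L\le j<n$,
$$E_n(y_j)\le\|q_j\|^2+\|\hat w_j\|^2+2Lr_jG_j+2\sum_{k=j+1}^{n-1}\langle\hat w_k,q_j\rangle .$$
Average over $j$ and exchange the order of summation:
$$\frac1L\sum_{j=n-L}^{n-1}E_n(y_j)\le(3+2C)\varepsilon+\frac2L\sum_{k=n-L+1}^{n-1}\Big\langle\hat w_k,\sum_{j=n-L}^{k-1}q_j\Big\rangle . \tag{15}$$
Now $q_j=w_{j+1}-w_j+\kappa_j\hat w_j$. By (13) and the boundedness of $(w_j)$, the inner sums are bounded independently of $k$ and $m$. By (14), $L^{-1}\sum_k\|\hat w_k\|\le\sqrt{2C\varepsilon}$. So the right side of (15) tends to zero. Since
$$\|z_n-z_{j+1}\|^2\le2E_n(y_j)+2\|q_j\|^2+2\|\hat w_j\|^2,$$
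we conclude that
$$\frac1L\sum_{i=0}^{L-1}\|z_n-z_{n-i}\|^2\to0 . \tag{16}$$

*Step 3. This property persists up to time $m$.* Let $0\le i<L$, $\ n\le k<m$ and $j=k-i$. Then $r_k\le r_j\le4r_k$, so (7) gives
$$\|S_{r_k}z_k-S_{r_j}z_j\|^2\le\|z_k-z_j\|^2+8r_kG_k .$$
Moreover, $\|z_{k+1}-S_{r_k}z_k\|=\kappa_k\|\hat w_k\|$, and likewise for $j$. By boundedness, there is a constant $K$, independent of all indices, such that
$$\|z_{k+1}-z_{j+1}\|^2\le\|z_k-z_j\|^2+8r_kG_k+K\big(\kappa_k\|\hat w_k\|+\kappa_j\|\hat w_j\|\big).$$
Summing over $k$ and using (13), we get
$$\|z_m-z_{m-i}\|^2\le\|z_n-z_{n-i}\|^2+8\varepsilon+2K\sqrt{3\varepsilon}.$$
Hence (16) holds with $m$ in place of $n$.

*Step 4. Conclusion.* As $\beta_m/L$ is bounded,
$$\frac1L\sum_{i=0}^{L-1}G_{m-i-1}\le\frac{\beta_m}L\,\varepsilon\to0 .$$
Together with Step 3, this provides $i=i(m)\in[0,L-1]$ such that
$$\|x_m-x_{m-i}\|^2+G_{m-i-1}\to0 .$$
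Since $m-i-1\ge N-L\to\infty$, Lemma 2(b) shows that every weak cluster point of $(x_m)$ lies in $F$. Lemma 2(c) completes the proof. ∎

The converse needs no regularity assumption.

**Theorem 8.** *Let $\dim H=\infty$, and let $(\beta_n)$ be positive and nondecreasing with $\sup_n\beta_n/n=\infty$. Then $(\beta_n)$ is not admissible in $H$. If (4) holds, one can choose $f,g$ satisfying (2), with $g$ the indicator function of a closed subspace, and initial data such that $(x_n)$ has no weak limit.*

*Proof.* If (4) fails, take $f=\frac12\|\cdot\|^2$, $g=0$, $b_1=0$ and $x_1\ne0$. Then $x_{n+1}=x_n/(1+r_n)$ has a nonzero limit, whereas $F=\{0\}$.

Assume (4). Write $H=V\oplus W$, with both summands infinite dimensional and $W$ separable, and let $v_0,v_1,\dots$ be orthonormal in $V$. For $k\ge1$ put
$$\varepsilon_k=\frac{2^{-k}}{30},\qquad M_k=10\cdot2^k,\qquad\tau_k=\frac{\varepsilon_k}{6M_k},\qquad\Theta_k=\frac{3}{\varepsilon_k}\big(2+\tau_k^{-2}\big)^{2M_k}.$$
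Let $\rho_1=1$ and $\rho_{k+1}=\rho_k\cos^{2M_k}(\pi/(2M_k))$. Since $\cos^{2M}(\pi/(2M))\ge1-\pi^2/(4M)$, we have $\rho_k\ge1-\pi^2/40>3/4$ for all $k$.

Start with $n_1=1$ and $X_1=v_1$. Suppose that the path has been defined up to time $n_k$, with $X_{n_k}=\rho_kv_k$. Let $\bar c_k$ be the sum of the numbers $c_j$ of all blocks constructed so far. By hypothesis, we can choose $s\ge n_k$ such that, with $a=s$,
$$\beta_s\ge\Theta_k\,\bar c_k\,a . \tag{17}$$
Let the path rest at $\rho_kv_k$ until time $s$. Condition (10) holds because $a=s$. Apply Lemma 4 with $v'=v_k$, $v=v_{k+1}$, $M=M_k$ and $\tau=\tau_k$. Call the resulting piece of path the $k$th *excursion*, and put $n_{k+1}=s'$.

The early and running costs of the blocks of this excursion total at most $\varepsilon_k$. By Lemma 4(ii), a block of excursion $k$ satisfies $\langle\ell_j,v_l\rangle\le0$ for all $l>k$. Thus no block is violated while the path rests.

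During excursion $k$, only blocks constructed before that excursion can be violated. By Lemma 4(iv) and (17), the late costs incurred during excursion $k$ total at most
$$3\bar c_k\big(2+\tau_k^{-2}\big)^{2M_k}a/\beta_s\le\varepsilon_k .$$
Hence $\Gamma\le2\sum\varepsilon_k<1/10$.

Lemma 3 now provides $f,g$ and iterates with $\|x_n-X_n\|\le1/10$. But $\langle X_n,v_0\rangle$ equals $0$ infinitely often and exceeds $3/4$ infinitely often. So $\langle x_n,v_0\rangle$ does not converge. ∎

**Corollary 9.** *Let $\dim H=\infty$, and let $(\beta_n)$ be positive, nondecreasing, and eventually concave or eventually convex. Then $(\beta_n)$ is admissible in $H$ if and only if $\beta_n=O(n)$.*

*Proof.* Necessity is Theorem 8. Conversely, let $\beta_n=O(n)$. The increments are eventually monotone, and their limit $\gamma=\lim\beta_n/n$ is finite. This gives (P1). In the concave case, $(\kappa_n)$ is eventually nonincreasing. In the convex case, the increments eventually lie in $[\gamma/2,\gamma]$, so $\kappa_m\le2\kappa_n$ for large $n\le m$. Thus (P2) holds, and Theorem 7 applies. ∎

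**Example 10.** In $\ell^2$, the sequence $\beta_n=n^a$ with $a\ge0$ is admissible exactly when $a\le1$. The sequence $\beta_n=n\log(n+1)$ satisfies both (C2) and (4), but it is not admissible in $\ell^2$.

Next we show that the hypotheses of Theorem 7 cannot be replaced by any growth bound weaker than that of Proposition 6. The idea is to keep the path moving between excursions, so that (10) holds with $a$ of order $\sqrt s$ instead of $s$.

**Theorem 11.** *Let $\dim H=\infty$, and let $0<\omega_n\to\infty$. There is a positive nondecreasing sequence with $\beta_n\le\omega_n\sqrt n$ for all $n$ which is not admissible in $H$.*

*Proof.* We keep the notation of the proof of Theorem 8 and construct $(\beta_n)$ together with the path, starting from $\beta_1=\inf_n\omega_n\sqrt n>0$. Choose the vectors $v_k$, $k\ge1$, in mutually orthogonal infinite dimensional subspaces of $V$, all orthogonal to $v_0$. Each resting period will be replaced by one additional block, a discrete wave.

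Suppose that $X_{n_k}=\rho_kv_k$ and that the current penalty is $\beta$. Fix an integer $\lambda$ with $18/\lambda^2\le\varepsilon_k/2$. Let $N$ be a large perfect square, and put $L=\lambda\sqrt N$. We require $2L\le N$ and $9n_k/L\le\varepsilon_k/2$; further lower bounds on $N$ appear below. Put $s=n_k+N$, and keep $\beta_n=\beta$ for $n_k\le n<s$.

*The wave.* Let $U$ be the cyclic shift on $\ell^2(\mathbb Z/2N\mathbb Z)$, and put
$$D=\tfrac12(U-U^{-1}),\qquad\Delta=I-\tfrac12(U+U^{-1}).$$
Then $D^*=-D$, $\ \|D\|\le1$, and
$$U^{i+1}-U^i-DU^{i+1}=U^{i+1}\Delta,\qquad U^{-i-1}-U^{-i}+DU^{-i-1}=U^{-i-1}\Delta . \tag{18}$$
Consider the function equal to $\cos^2(\pi t/(2L))$ for $|t|\le L$ and to zero elsewhere on the cycle. Its norm is at least $\sqrt L/2$. Its images under $D$ and $\Delta$ are supported on at most $3L$ points, and are bounded pointwise by $\pi/(2L)$ and $\pi^2/(4L^2)$, respectively. Its normalization $\psi\ge0$ therefore satisfies
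$$\|\psi\|=1,\qquad\|D\psi\|\le9/L,\qquad\|\Delta\psi\|\le9/L^2 .$$

Inside the subspace reserved for $v_k$, choose a subspace $V_k$ containing $v_k$ and identify it isometrically with $\ell^2(\mathbb Z/2N\mathbb Z)$ so that $v_k=\psi$. Let $W_j$ be another copy of this space, and take
$$K_j=DP_{V_k},\qquad\sigma_j=\beta\|\cdot\|,\qquad c_j=\beta .$$
The time interval of the block is $n_k\le n<s$. For $0\le i\le N$, put
$$X_{n_k+i}=\frac{\rho_k}2(U^i+U^{-i})\psi,\qquad\mu^j_{n_k+i}=\frac{\beta\rho_k}2(U^i-U^{-i})\psi ,$$
and let $q_n^j=DX_{n+1}$. The subgradient condition holds because $\partial\sigma_j(0)$ is the ball of radius $\beta$. Since $U^N=U^{-N}$, we have $\mu^j_s=0$ and $X_s=\rho_kv_k'$, where $v_k'=U^N\psi$.

By (18), the running cost is at most $2N\|\Delta\psi\|\le18/\lambda^2$. The projection of each earlier point of the path onto $V_k$ is a multiple of $\psi$ of norm at most one. So the early cost is at most $9n_k/L$. These two costs total at most $\varepsilon_k$.

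*The excursion.* The wave stays in $V_k$, which is orthogonal to $v_0$ and $v_{k+1}$. Comparing supports, we see that $X_{n_k+i}\perp v_k'$ unless $N-i<2L$. As $n_k\le L$, condition (10) holds for the span of $v_k',v_0,v_{k+1}$ with $a=3L$.

Let $\bar c_k$ be the sum of all $c_j$ so far, including that of the wave. It does not depend on $N$. At time $s$, change the penalty to
$$\beta'=\Theta_k\bar c_k\,a=3\lambda\Theta_k\bar c_k\sqrt N .$$
For $N$ large enough, $\beta'\ge\beta$ and $\beta'\le\omega_n\sqrt n$ for all $n\ge N$. Keep the penalty equal to $\beta'$ until the end of the next wave. Then (17) holds, and we perform the $k$th excursion as before, with $v'=v_k'$.

*The late costs.* No earlier block is violated during the $k$th wave. Indeed, the maps $K_j$ of earlier waves vanish on $V_k$. For blocks of earlier excursions, $P_{V_k}\ell_j$ is a nonpositive multiple of $\psi$ by Lemma 4(ii), whereas $\langle X_n,\psi\rangle\ge0$ along the wave. Late costs thus arise only during excursions, and (17) again bounds those of excursion $k$ by $\varepsilon_k$.

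Hence $\Gamma\le3\sum\varepsilon_k=1/10$, and we conclude as in Theorem 8. ∎

The counterexamples need both infinite dimension and a failure of constraint qualification, as the following result shows.

**Proposition 12.** *Assume (2), and let $(\beta_n)$ be positive and nondecreasing and satisfy (4). Suppose that either $\dim H<\infty$, or*
$$\overline{\operatorname{dom}f}\cap\overline{\operatorname{dom}g}=\overline{\operatorname{dom}f\cap\operatorname{dom}g}. \tag{19}$$
*Then $(x_n)$ converges weakly to a point of $F$. In particular, a positive nondecreasing sequence is admissible in $\mathbb R^d$, $d\geq1$, if and only if (4) holds.*

*Proof.* The necessity of (4) was shown at the start of the proof of Theorem 8. For sufficiency, Proposition 6 allows us to assume that $r_n\to0$, and hence $\sum\kappa_n=\infty$.

Let $\dim H<\infty$, and let $(\bar x,\bar w)$ be a cluster point of $(x_{n+1},\hat w_n)$. By (5), for $\eta\in\operatorname{dom}f$ and $\zeta\in\operatorname{dom}g$,
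$$\langle\hat w_n,\zeta-x_{n+1}\rangle\le r_ng(\zeta),\qquad-\langle\hat w_n+d_n,\eta-y_n\rangle\le r_nf(\eta).$$
Passing to the limit and adding, we get $\langle\bar w,\eta-\zeta\rangle\ge0$. In particular, $\langle\bar w,q_n\rangle\ge0$ for all $n$. Since $\hat w_{n+1}=(1-\kappa_n)\hat w_n+q_{n+1}$, it follows that
$$\langle\bar w,\hat w_{n+1}\rangle_+^2\ge\langle\bar w,\hat w_n\rangle_+^2-2\|\bar w\|^2\delta_n .$$
Thus $\liminf\langle\bar w,\hat w_n\rangle_+^2\ge\|\bar w\|^4$. On the other hand, $\sum\kappa_n\|\hat w_n\|^2<\infty$ forces $\liminf\|\hat w_n\|=0$. So $\bar w=0$, and consequently $w_n\to0$.

By (4), $\liminf G_n=0$. Hence a subsequence of $(x_n)$ converges to some $p\in F$, and then $E_n(p)\to0$ by monotonicity.

Now assume (19). Put $\epsilon_n=1/n+\sum_{k\ge n}r_kG_k$. Take the shortest interval of indices starting at $n$ on which the $r_k$ add up to at least $\sqrt{\epsilon_n}$, and let $m=m(n)$ minimize $G_k$ on it. Then $G_m\le\sqrt{\epsilon_n}\to0$ and $\sum_{k=n}^mr_k\to0$.

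Let $x$ be a weak cluster point of $(x_n)$, and let $p=P_Fx$. Along a subsequence, $x_n\rightharpoonup x$ and $x_{m+1}\rightharpoonup x'\in F$. For $\eta\in\operatorname{dom}f\cap\operatorname{dom}g$, inequality (6) with $\zeta=\eta$ gives $E_{m+1}(\eta)\le E_n(\eta)+o(1)$. Subtracting $E_{m+1}(p)=E_n(p)+o(1)$ and passing to the limit, we obtain $\langle x'-x,\eta-p\rangle\ge0$.

The point $x$ lies in the closures of both domains, so (19) allows us to let $\eta\to x$. This yields $\|x-p\|^2\le\langle x'-p,x-p\rangle\le0$. Hence $x\in F$, and Lemma 2(c) applies. ∎

Our last result shows that an anchor, as in (1), removes the obstruction. As in [19], the proof uses the dissipation of a single step in place of a regularity condition such as (C2).

**Theorem 13.** *Assume (2), and let $(\beta_n)$ be positive, nondecreasing and unbounded. Let $\alpha_n\in(0,1)$ satisfy $\sum\alpha_n=\infty$ and $\alpha_n\beta_n\to0$, and let (E1) or (E2) hold. Fix $u\in H$, and replace $x_n,b_n$ on the right sides of (3) by*
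$$\tilde x_n=\alpha_nu+(1-\alpha_n)x_n+e_n,\qquad\tilde b_n=(1-\alpha_n)b_n .$$
*Then $(x_n)$ converges strongly to $P_Fu$. Such a sequence $(\alpha_n)$ exists whenever (4) holds.*

*Proof.* Under (4) one may take $\alpha_n=r_n/(1+r_1+\dots+r_n)$, by the Abel–Dini theorem.

Put $p=P_Fu$ and $z^*=(p,0)$. After the normalization of Section 2, step $n$ applies $S_{r_n}$ to
$$\tilde z_n=(\tilde x_n,\tilde w_n)=\alpha_n(u,0)+(1-\alpha_n)z_n+\bar e_n,\qquad\bar e_n=(e_n,-\alpha_nr_nb^*).$$
Here $\|\bar e_n\|$ is bounded by a summable sequence plus $o(\alpha_n)$. By (6),
$$\|z_{n+1}-z^*\|^2+\|y_n-\tilde x_n\|^2+2r_nG_n\le\|\tilde z_n-z^*\|^2 .$$
In particular, $\|z_{n+1}-z^*\|\le(1-\alpha_n)\|z_n-z^*\|+\alpha_n\|u-p\|+\|\bar e_n\|$. So $(z_n)$ is bounded and $\tilde z_n-z_n\to0$.

Using $\|a+b\|^2\le\|a\|^2+2\langle b,a+b\rangle$, we find a constant $K$ such that
$$\|z_{n+1}-z^*\|^2\le(1-\alpha_n)\|z_n-z^*\|^2+\alpha_n\chi_n+K\|\bar e_n\|,$$
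where
$$\chi_n=2\langle u-p,\tilde x_n-p\rangle-\alpha_n^{-1}\big(\|y_n-\tilde x_n\|^2+2r_nG_n\big).$$
By Lemma 5, it suffices to show that $\limsup\chi_n\le0$.

Suppose that $\chi_n\ge c>0$ along a subsequence. Along it, $y_n-\tilde x_n\to0$ and $G_n=O(\alpha_n\beta_n)\to0$. Moreover,
$$(x_{n+1}-x_n)+r_n(b_{n+1}-b_n)=(y_n-x_n)+(\tilde w_n-w_n)\to0 .$$
The two terms on the left have a nonnegative inner product for $n\geq2$, so $x_{n+1}-x_n\to0$ along the subsequence. Along a further subsequence, $\tilde x_n$, $y_n$ and $x_{n+1}$ therefore have a common weak limit $x$, and $f(x)=g(x)=0$. Thus $x\in F$ and $c\le2\langle u-p,x-p\rangle\le0$, a contradiction. ∎

**Remark 14.** Theorem 7 does not extend to arbitrary maximal monotone operators. Let $B=0$, $b_1=0$, and let $A$ be the rotation of $\mathbb R^2$ through a right angle. Then $\|x_{n+1}\|^2=\|x_n\|^2/(1+\beta_n^{-2})$. For $\beta_n=n$ and $x_1\ne0$, the iterates do not approach the only zero.

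**Remark 15.** We have not characterized all admissible sequences in infinite dimensions. The undecided sequences are $O(n)$, are not $O(\sqrt n)$, and violate (P1) or (P2). Theorem 11 shows that some sequences of this kind are not admissible. In particular, we do not know whether (P2) can be dropped from Theorem 7.
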